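# Fermat Graph Laplacians: Sharp Bandwidth Window, Critical Regularity, and Phantom Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine for which bandwidths, and for how rough a density, the graph Laplacian built from sample Fermat distances has the expected continuum limit. García Trillos, Little, McKenzie and Murphy proved spectral convergence for smooth densities on an $m$-dimensional manifold, at a bandwidth $h$ slightly above $n^{-1/(3m)}$. They also noted that a degree-normalized Euclidean Laplacian has the same limit.

For any Fermat power $p>1$ and $h\to0$, we prove that convergence holds for every density in $H^s$ that is bounded above and below if and only if $nh^m/(\log n)^p\to\infty$ and $h=O(h_n^*)$. The threshold $h_n^*$ equals $n^{-\frac{m-1-2s}{m(m-1)}}$ for $s<\frac{m-1}2$, equals $(\log n)^{-1/(m-1)}$ for $s=\frac{m-1}2$, and imposes no restriction for larger $s$. In particular, no bandwidth sequence works for all such densities when $s=0$, although the Euclidean Laplacian converges for all of them.

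For $s<\frac{m-1}2$ and bandwidths above the threshold, an arbitrarily small $H^s$ perturbation of the uniform density can give the Fermat Laplacian any prescribed number of nearly vanishing eigenvalues. This occurs even when the graph built from the exact continuum Fermat distance has the correct limit.

## 1 Introduction

Spectral methods extract clusters and coordinates from a point cloud through the low-frequency eigenvectors of a neighborhood graph. Their output depends on the metric that defines the neighborhoods. *Fermat distances* adapt this metric to the data: a hop between sample points costs the $p$-th power of its length, so travel through dense regions is cheap.

Their large-sample theory rests on the Euclidean first-passage percolation of Howard and Newman (2001). Convergence to a density-weighted geodesic distance was proved by Hwang et al. (2016), Groisman et al. (2022) and Fernández et al. (2023). Gallo et al. (2026) obtain uniform convergence down to distances $n^{-1/m+\epsilon}$. These results assume a continuous or smooth density. The recent fluctuation bounds of Basu et al. (2026) and Armstrong and Bou-Rabee (2026) concern homogeneous environments.

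Spectral convergence is well understood for graphs built from a fixed metric (Burago et al., 2014; García Trillos and Slepčev, 2018; García Trillos et al., 2020; Calder and García Trillos, 2022). Divol (2026) shows that the sampling error of their eigenvalues can be controlled with no regularity of the density.

For Fermat graphs the metric is itself random. García Trillos, Little, McKenzie and Murphy (2023), henceforth GLMM, proved their spectral convergence for $C^\infty$ densities at bandwidth $h\asymp n^{-(1/3-\epsilon)/m}$. They also identified the limit with that of a degree-normalized Euclidean Laplacian from Hoffmann et al. (2022). We ask how far the smoothness and bandwidth hypotheses can be relaxed, and whether the two Laplacians remain equivalent.

The obstruction comes from thin shortcuts, which are familiar in deterministic geometry. Changing a conformal factor near a few curves can change distances substantially (Allen and Sormani, 2020; Allen and Bryden, 2021; Contreras Hip and Gwynne, 2024). For related reasons, the intrinsic metric of a diffusion with rough coefficients need not determine the diffusion (Sturm, 1997; Koskela et al., 2013). A Fermat graph has two further scales, the sample spacing and the bandwidth, and these decide which shortcuts affect its spectrum.

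### 1.1 Summary of Contributions

First, we characterize the bandwidth sequences for which the Fermat Laplacian is consistent over each Sobolev class $H^s$. For smooth densities this extends consistency from the bandwidth of GLMM to the optimal range $h\gg(\log n)^{p/m}n^{-1/m}$. For $s\le(m-1)/2$ there is also an *upper* limit $h_n^*$ on the bandwidth, which has no counterpart for the Euclidean Laplacian.

The value of $h_n^*$ can be read off from a network of dense tubes. The sample detects a tube once its width exceeds $n^{-1/m}$, and the network changes the graph once its mesh is below $h$. The squared $H^s$ norm of such a network is of order $(h_n^*/h)^{m-1}$. This capacity balance resembles that of Cioranescu and Murat (1997). Our positive result shows that no other perturbation does better.

Second, we describe what happens above $h_n^*$. After an arbitrarily small perturbation of a smooth density $\rho_0$, the Fermat graph can be made to adopt the geometry of any prescribed smooth function $\sigma\ge\rho_0$.

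Third, we show that the failure cannot be blamed on the continuum model. We construct densities for which the exact continuum Fermat distance gives the correct spectrum, while the sample Fermat distance produces phantom clusters.

#### 1.1.1 Outline of Paper

Section 2 defines the distances and operators, and Section 3 states the results. Section 4 proves metric approximation for rough densities, which Section 5 turns into spectral convergence. Section 6 constructs the examples and Section 7 concludes. The appendices contain the percolation and variational arguments.

## 2 Background

Throughout, $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected manifold without boundary, of dimension $m\ge2$ and volume $1$. The power $p>1$ is fixed.

| Notation | Definition |
|---|---|
| $d$, $B(x,r)$ | geodesic distance and ball in $\mathcal M$ |
| $\mathcal X_n=\{x_1,\dots,x_n\}$ | i.i.d. sample from $\nu=\rho\,dx$, with empirical measure $\nu_n$ |
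| $d_{ij}$ | $d(x_i,x_j)$ |
| $N$, $a$ | $n^{1/m}$ and $(p-1)/m$, so that $n^a=N^{p-1}$ |
| $\Pi_\lambda$ | Poisson process of intensity $\lambda$ on $\mathbb R^m$ |
| $\mu$, $\mu_\lambda$ | time constant, and $\mu\lambda^{-a}$ |
| $\omega_m$ | volume of the unit ball of $\mathbb R^m$ |
| w.h.p. | with probability tending to $1$ |

### 2.1 Fermat Distances

For a locally finite set $Y$ and arbitrary points $x,y$, let
$$T(x,y;Y)=\inf\sum_{i=0}^{k-1}\|y_{i+1}-y_i\|^p,$$
where $y_0=x$, $y_k=y$, and the intermediate points lie in $Y$. The sample and continuum Fermat distances are
$$\ell_n(x,y)=n^aT(x,y;\mathcal X_n),\qquad \mathcal L_\rho(x,y)=\inf_\Gamma\int_\Gamma\rho^{-a},$$
the infimum being over piecewise $C^1$ curves in $\mathcal M$ from $x$ to $y$. GLMM denote these by $\tilde\ell_p^p$ and $\mathcal L_p^p$.

The quantity $T(x,y;Y)$ decreases with $Y$ and is at most $\|x-y\|^p$. Minkowski's inequality gives
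$$|T(x,y;Y)^{1/p}-T(x',y';Y)^{1/p}|\le\|x-x'\|+\|y-y'\|.\tag{1}$$
If we concatenate paths and move each junction $u_i$ to its nearest point of $Y$, it also gives
$$T(u_0,u_k;Y)^{1/p}\le\Big(\sum_{i<k}T(u_i,u_{i+1};Y)\Big)^{1/p}+2\Big(\sum_{0<i<k}\operatorname{dist}(u_i,Y)^p\Big)^{1/p}.\tag{2}$$

We need one result from percolation theory.

**Proposition 2.1** (Howard and Newman, 2001, Theorems 2.1 and 2.2). *Let $q(z)$ be the point of $\Pi_1$ nearest to $z$, and let $T_z=T(q(0),q(z);\Pi_1)$. There is $\mu\in(0,\infty)$ with $\mathbb ET_z/|z|\to\mu$ as $|z|\to\infty$. For each $\delta>0$, the probability that $|T_z-\mu|z||>\delta|z|$ decays faster than any power of $|z|$.*

By scaling and (1), for all $\lambda,\delta>0$,
$$\mathbb ET(0,z;\Pi_\lambda)=(\mu_\lambda+o(1))|z|\quad\text{as }|z|\to\infty,\tag{3}$$
$$\mathbb P\Big(\inf_{|u|\le K,\ |v-u|=K}T(u,v;\Pi_\lambda)<(1-\delta)\mu_\lambda K\Big)\to0\quad\text{as }K\to\infty.\tag{4}$$
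For (4), take a union bound over pairs of lattice points in the ball of radius $3K$ that are at least $K/2$ apart. W.h.p. all these lattice points are within $\log K$ of $\Pi_\lambda$, so (1) extends the bound to all $u,v$.

### 2.2 Discrete Laplace Operators

Given a bandwidth $h$, symmetric weights $w_{ij}\ge0$ with $w_{ii}>0$, and an exponent $\gamma\in(0,1]$, set
$$\deg_i=\frac1{n\omega_mh^m}\sum_jw_{ij},\qquad(\Delta_nu)_i=\frac{2(m+2)}{n\omega_mh^{m+2}\deg_i^\gamma}\sum_jw_{ij}(u_i-u_j).\tag{5}$$
This operator is self-adjoint for $\langle u,v\rangle_n=n^{-1}\sum_i\deg_i^\gamma u_iv_i$, and its Dirichlet energy is
$$\mathcal E_n(u)=\frac{m+2}{n^2\omega_mh^{m+2}}\sum_{i,j}w_{ij}(u_i-u_j)^2.$$
We compare three instances, all of which occur in GLMM up to normalizing constants.

- The *Fermat Laplacian* $\Delta_n^F$ has $w_{ij}=\mathbf 1\{\ell_n(x_i,x_j)\le\mu h\}$ and $\gamma=1$.
- The *oracle Laplacian* $\Delta_n^O$ has $w_{ij}=\mathbf 1\{\mathcal L_\rho(x_i,x_j)\le h\}$ and $\gamma=1$.
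- The *degree-normalized Euclidean Laplacian* $\Delta_n^E$ has $w_{ij}=(e_ie_j)^{q/2-1}\mathbf 1\{\|x_i-x_j\|\le h\}$ and $\gamma=p/(q-1)$. Here $q=p+1+2a$ and $e_i=(n\omega_mh^m)^{-1}\#\{j:\|x_i-x_j\|\le h\}$.

### 2.3 Continuum Laplace Operators

Let $A,B$ be measurable and bounded above and below by positive constants. The operator $-B^{-1}\operatorname{div}(A\nabla\,\cdot)$ is defined by the form $\int A|\nabla f|^2$ in $L^2(B\,dx)$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\cdots$, and its eigenfunctions are continuous by the De Giorgi–Nash theorem.

Each eigenvalue is continuous under $L^1$ convergence of $A,B$ with uniform upper and lower bounds. This standard *stability* property follows from the min-max formula, Rellich's theorem and weak lower semicontinuity. We will use
$$\Delta_{\rho,\sigma}f=-\frac1{\rho^2\sigma^{p-1}}\operatorname{div}\big(\rho^2\sigma^{p-1+2a}\nabla f\big),\qquad\Delta_\rho=\Delta_{\rho,\rho}.$$
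The operator $\Delta_\rho$ is the limit $\Delta_{2,p}$ of GLMM. For $\rho\equiv1$ we write its eigenvalues as $\lambda_k(\mathcal M)$.

## 3 Set-up and Main Results

### 3.1 Notation and Assumptions

For $s\ge0$, let $\mathcal D^s$ be the set of Borel probability densities $\rho\in H^s(\mathcal M)$ with $\beta^{-1}\le\rho\le\beta$ for some $\beta=\beta(\rho)$. A bandwidth sequence $h=h_n$ is *admissible* if $h\to0$ and $nh^m/(\log n)^p\to\infty$. Define
$$h_n^*=\begin{cases}n^{-\frac{m-1-2s}{m(m-1)}},&0\le s<\frac{m-1}2,\\[2pt](\log n)^{-\frac1{m-1}},&s=\frac{m-1}2,\\[2pt]1,&s>\frac{m-1}2.\end{cases}$$
Positive constants $c,C$ do not depend on $n$ and may change from line to line.

**Definition 3.1.** We write $\Delta_n\to\Delta$ if the following two statements hold in probability for every $k$. First, $\lambda_k(\Delta_n)\to\lambda_k(\Delta)$. Second, for any eigenvector of $\lambda_k(\Delta_n)$ with unit $L^2(\nu_n)$ norm, the $L^2(\nu_n)$ distance to the eigenspace of $\lambda_k(\Delta)$ tends to zero.

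### 3.2 Statements of Main Results

**Theorem 3.2** (Sharp Bandwidth Window). *Let $s\ge0$ and $h_n\to0$.*

*(a) We have $\Delta_n^F\to\Delta_\rho$ for every $\rho\in\mathcal D^s$ if and only if*
$$\frac{nh_n^m}{(\log n)^p}\to\infty\qquad\text{and}\qquad h_n=O(h_n^*).$$
*If either condition fails, then $\lambda_2(\Delta_n^F)$ fails to converge to $\lambda_2(\Delta_\rho)$ for some $\rho\in\mathcal D^s$.*

*(b) If $nh_n^m/\log n\to\infty$, then $\Delta_n^E\to\Delta_\rho$ for every $\rho\in\mathcal D^0$.*

For $s=0$ the two conditions in (a) are incompatible. Part (b) follows from standard variational arguments and is included for comparison.

**Theorem 3.3** (Prescribed Wrong Limits). *Let $0\le s\le\frac{m-1}2$, and let $t_n\to0$ satisfy $\limsup t_n/h_n^*=\infty$. Let $\rho_0$ be a smooth positive density, let $\sigma\ge\rho_0$ be smooth, and let $\delta\in(0,1)$. There are an infinite set $I\subset\mathbb N$ and $\rho\in\mathcal D^s$ with*
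$$(1-\delta)\rho_0\le\rho\le\sigma,\qquad\|\rho-\rho_0\|_{H^s}\le\delta,$$
*such that $\Delta_n^F\to\Delta_{\rho,\sigma}$ along $I$ for every admissible sequence with $h_n\ge t_n$ eventually. If $s<\frac{m-1}2$ and $t_n=(\log n)^bh_n^*$ with $b>\frac1{m-1}$, one can take $I=\mathbb N$.*

For example, suppose $p>m/(m-1)$, and take $s=0$, $b=p/m$, $\rho_0\equiv1$ and $\sigma\equiv2$. Then a single density gives the wrong limit for all admissible bandwidths at once.

**Theorem 3.4** (Phantom Clusters). *Let $0\le s<\frac{m-1}2$, and let $h_n$ be admissible with $\limsup h_n/h_n^*=\infty$. For every $k\ge2$ and $\delta\in(0,1)$ there is $\rho\in\mathcal D^s$ such that*
$$\|\rho-1\|_{H^s}\le\delta,\qquad\lambda_2(\Delta_\rho)\ge\lambda_2(\mathcal M)-\delta,\qquad\Delta_n^O\to\Delta_\rho,\qquad\Delta_n^E\to\Delta_\rho,$$
*and yet $\mathbb P(\lambda_k(\Delta_n^F)\le\delta)\ge1-\delta$ for infinitely many $n$.*

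**Remark 3.5.** At the bandwidth $h\asymp n^{-(1/3-\epsilon)/m}$ of GLMM, consistency over $\mathcal D^s$ holds exactly when $s\ge(m-1)(\frac13+\frac\epsilon2)$. Thus the required number of $L^2$ derivatives grows linearly with the dimension.

This also limits the bounds that can hold for smooth densities. Smooth a counterexample $\rho$ by the heat flow to obtain $\rho^{(n)}\in C^\infty$ with $\|\rho^{(n)}-\rho\|_{L^1}\le n^{-2}$. The bounds on $\rho$ and on its $H^s$ norm are preserved, and the two samples can be coupled to agree w.h.p. By stability, for smaller $s$ the constants and the sample-size threshold in the eigenvalue theorem of GLMM cannot depend on $\rho$ only through $\beta$ and $\|\rho\|_{H^s}$.

## 4 Fermat Distance Approximation for Rough Densities

In this section $\rho\in\mathcal D^0$, $h\to0$ and $Nh\to\infty$. Spectral convergence will require precise control of $\ell_n$ only at typical pairs of nearby points.

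**Theorem 4.1** (Local Metric Approximation). *Let $s>0$, $\rho\in\mathcal D^s$ and $h=O(h_n^*)$. Every subsequence has a further subsequence along which, for almost every $x$ and every $z\in T_x\mathcal M$,*
$$h^{-1}\ell_n(x,\exp_x(hz))\to\mu\rho(x)^{-a}|z|\quad\text{in probability}.$$

### 4.1 Background and Outline for the Proof of Theorem 4.1

Write $\operatorname{av}_rg(u)$ for the mean of $|g|$ over $B(u,r)$, and define
$$S_{r,R}\,g(x)=\frac1R\int_0^R\ \sup_{d(x,u)=t}\operatorname{av}_rg(u)\,dt.$$
A path leaving $B(x,R)$ must cross every sphere about $x$, but may choose where to do so. The operator $S$ records the most favorable choice on each sphere.

The following three lemmas are proved in Appendix A.

**Lemma 4.2** (Uniform Bounds). *There is $C_*=C_*(\mathcal M,p,\beta)$ with the following properties.*

*(a) If $t\to0$ and $t\ge(\log n)^{p/m}/N$, then w.h.p. $\ell_n(x,y)\le C_*t$ for all $x,y$ with $d(x,y)\le t$.*

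*(b) For every $x$, we have $\mathbb E\sup_y\exp\big(N\|x-y\|-C_*N\ell_n(x,y)\big)\le2e$.*

**Lemma 4.3** (Upper Bound). *Fix $x$ and $\lambda,\Lambda>0$. Let $\Gamma_n$ be curves from $x$ to $y_n$ of length at most $(\Lambda+o(1))h$. Suppose that $\int_{\Gamma_n}\operatorname{av}_{K/N}(\rho-\lambda)=o(h)$ for every $K>0$. Then $\limsup\mathbb E\ell_n(x,y_n)/h\le\mu_\lambda\Lambda$.*

**Lemma 4.4** (Lower Bound). *Fix $x$ and $\lambda,\Lambda>0$, and let $d(x,y_n)=\Lambda h$. Suppose that $S_{K/N,\Lambda h}[(\rho-\lambda)_+](x)\to0$ for every $K>0$. Then for each $\delta>0$, w.h.p. $\ell_n(x,y_n)/h\ge\mu_\lambda\Lambda-\delta$.*

Since $\ell_n\ge0$, the conclusions of Lemmas 4.3 and 4.4 together imply that $\ell_n(x,y_n)/h\to\mu_\lambda\Lambda$ in probability.

### 4.2 A Trace Estimate on Spheres

The threshold $h_n^*$ enters through the next lemma.

**Lemma 4.5.** *Under the hypotheses of Theorem 4.1, for all $K,\Lambda>0$, the function $x\mapsto S_{K/N,\Lambda h}[\rho-\rho(x)](x)$ tends to zero in $L^2(\mathcal M)$.*

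*Proof.* Write $r=K/N$, $R=\Lambda h$ and $S=S_{r,R}$. Suppose that $r\le\tau\le R$ and $(\operatorname{av}_rg)^2\le\operatorname{av}_\tau(G^2)$ everywhere. A ball of radius $\tau$ centered at distance $t$ from $x$ lies in the shell $|d(x,\cdot)-t|\le\tau$. Hence
$$Sg(x)^2\le\frac C{R\tau^m}\int_0^R\int_{|d(x,y)-t|\le\tau}G(y)^2\,dy\,dt\le\frac C{R\tau^{m-1}}\int_{B(x,2R)}G^2.$$
Integrating in $x$ gives
$$\|Sg\|_2\le C(R/\tau)^{(m-1)/2}\|G\|_2.\tag{6}$$

Use a partition of unity and the Littlewood–Paley decomposition in charts to write $\rho=\sum_{j\ge0}\rho_j$, with $\rho_j$ smooth and
$$\sum_j4^{js}\|G_j\|_2^2<\infty,\qquad G_j(y)=\sup_{B(y,2^{1-j})}|\rho_j|.$$
To justify the supremum, note that a Euclidean piece $g_j$ satisfies $g_j=g_j*2^{jm}\psi(2^j\cdot)$ for a fixed Schwartz function $\psi$. Its supremum over balls of radius $C2^{-j}$ is therefore dominated by the convolution of $|g_j|$ with a kernel of bounded $L^1$ norm.

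We apply (6) with $g=\rho_j$ and $G=G_j$. If $2^{-j}\ge r$, take $\tau=\min(2^{-j},R)$, which is allowed because $\operatorname{av}_r\rho_j(u)\le G_j(y)$ for all $y\in B(u,\tau)$. If $2^{-j}<r$, take $\tau=r$ and use the Cauchy–Schwarz inequality. In both cases
$$\|S\rho_j\|_2\le C\big(1+h\min(2^j,N)\big)^{(m-1)/2}\|G_j\|_2.$$
Summing over $j>J$ and using Cauchy–Schwarz again,
$$\Big\|S\sum_{j>J}\rho_j\Big\|_2^2\le C\Big(1+h^{m-1}\sum_{j\ge0}4^{-js}\min(2^j,N)^{m-1}\Big)\sum_{j>J}4^{js}\|G_j\|_2^2.$$
The sum in parentheses is of order $N^{m-1-2s}$, $\log N$ or $1$, according as $2s$ is below, equal to or above $m-1$. In each case it is of order $(h_n^*)^{1-m}$. The right side thus tends to zero as $J\to\infty$, uniformly for large $n$.

The same is true of $\|\sum_{j>J}\rho_j\|_2$, which accounts for the subtracted value at $x$. For fixed $J$, the smooth function $\sum_{j\le J}\rho_j$ contributes $O(h)$. ∎

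*Proof of Theorem 4.1.* Pass to a subsequence along which the convergence in Lemma 4.5 holds almost everywhere for all integers $K,\Lambda$. It then holds for all positive $K,\Lambda$, since rounding them up decreases $S$ by at most a constant factor. At such a point $x$, apply Lemmas 4.3 and 4.4 with $\lambda=\rho(x)$, $\Lambda=|z|$, and $\Gamma_n$ the radial geodesic. ∎

## 5 Continuum Limits of Graph Laplace Operators

### 5.1 From Kernels to Spectra

The next proposition adapts the variational method of Burago et al. (2014) and García Trillos and Slepčev (2018) to random kernels that converge only in mean. It is proved in Appendix B, and it applies equally along subsequences.

**Proposition 5.1.** *Let $\rho\in\mathcal D^0$, $h\to0$ and $nh^m/\log n\to\infty$. Let the weights in (5) be uniformly bounded and equivariant under relabeling of the sample. Suppose that, for Borel functions $\kappa,v$ bounded above and below by positive constants:*

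*(W1) w.h.p., $w_{ij}\ge c$ whenever $d_{ij}\le ch$, and $w_{ij}=0$ whenever $d_{ij}>C(h+N^{-1}\log n)$;*

*(W2) $h^{-m}\,\mathbb E\big[e^{d_{12}/h}\,|w_{12}-\kappa(x_1)\mathbf 1\{d_{12}\le hv(x_1)\}|\big]\to0$.*

*Then $\Delta_n\to-B^{-1}\operatorname{div}(A\nabla\,\cdot)$, where $A=\kappa\rho^2v^{m+2}$ and $B=\rho(\kappa\rho v^m)^\gamma$.*

**Corollary 5.2.** *Let $\rho\in\mathcal D^0$, let $h$ be admissible, and let $\sigma$ be Borel and bounded above and below by positive constants. Suppose that along a subsequence*
$$h^{-1}\ell_n(x,\exp_x(hz))\to\mu\sigma(x)^{-a}|z|$$
*in probability for almost every $(x,z)$. Then $\Delta_n^F\to\Delta_{\rho,\sigma}$ along that subsequence.*

*Proof.* We take $\kappa=1$ and $v=\sigma^a$. Lemma 4.2(a) with $t=\mu h/C_*$ gives the first half of (W1).

Lemma 4.2(b) remains true when sample points are deleted, and deleting $x_i$ does not change $\ell_n(x_i,\cdot)$. Markov's inequality and a union bound therefore give the second half of (W1). For a large fixed $R$, Markov's inequality also gives
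$$\mathbb E[w_{12}\mid x_1,x_2]\le2e\exp(-cNd_{12})\quad\text{when }d_{12}>Rh.\tag{7}$$
Since $Nh\to\infty$, such pairs contribute $o(1)$ to (W2).

For the remaining pairs, condition on $x_1=x$ and $x_2=\exp_x(hz)$ with $|z|\le R$. This leaves $n-2$ random points, and the loss of two points is immaterial. Indeed, by Lemma 4.2(b), a path from $x$ of normalized cost $O(h)$ stays w.h.p. in a ball of radius $O(h)$, which w.h.p. contains neither of two specified sample points. Thus $w_{12}\to\mathbf 1\{|z|\le\sigma(x)^a\}$ in probability for almost every $(x,z)$. Dominated convergence gives (W2). ∎

### 5.2 Proof of Theorem 3.2

*Sufficiency in (a).* The two conditions force $s>0$. Apply Theorem 4.1 and Corollary 5.2 with $\sigma=\rho$ to an arbitrary subsequence.

*Necessity of the first condition.* We use the usual isolated-vertex argument (Penrose, 2003). Suppose $nh^m\le C(\log n)^p$ along a subsequence. Every path from $x_i$ costs at least as much as its first hop. Hence $x_i$ is isolated if there is no other sample point within distance $t=C_1(\log n/n)^{1/m}$, where $C_1$ does not depend on $\rho$.

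Choose a smooth positive density equal to a small constant on an open set. That set contains at least $cn/\log n$ disjoint balls of radius $2t$. Consider the event that one such ball contains exactly one point, and that this point lies in the concentric ball of radius $t$. For a Poisson process of intensity $n\rho$ these events are independent. If the constant is small enough, each has probability at least $n^{-1/2}$.

Conditioning on exactly $n$ points multiplies probabilities by at most $C\sqrt n$. The graph is therefore disconnected with probability at least $1-C\sqrt n\,e^{-c\sqrt n/\log n}$. In that case $\lambda_2(\Delta_n^F)=0<\lambda_2(\Delta_\rho)$.

*Necessity of the second condition.* Suppose $h$ is admissible and $\limsup h_n/h_n^*=\infty$, so that $s\le\frac{m-1}2$. Apply Theorem 3.3, proved in Section 6.1, with $t_n=h_n$, $\rho_0\equiv1$ and $\sigma\equiv2$. As $\delta\to0$, stability gives
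$$\lambda_2(\Delta_\rho)\to\lambda_2(\mathcal M),\qquad\lambda_2(\Delta_{\rho,\sigma})\to4^a\lambda_2(\mathcal M).$$
The two eigenvalues thus differ for small $\delta$.

*Part (b).* By Chernoff's bound, w.h.p. all $e_i$ lie in $[1/(2\beta),2\beta]$, so we may truncate them to this interval. Let $x$ be a Lebesgue point of $\rho$. Given $x_1=x$ and $x_2=\exp_x(hz)$, both $e_1$ and $e_2$ tend to $\rho(x)$ in probability. Proposition 5.1 applies with $\kappa=\rho^{q-2}$ and $v=1$, and gives $A=\rho^{p+1+2a}$ and $B=\rho^{p+1}$. ∎

**Remark 5.3.** The hypotheses of Lemmas 4.3 and 4.4 hold with $\lambda=\rho(x)$ at every continuity point $x$. Admissibility alone therefore suffices for any $\rho\in\mathcal D^0$ that is continuous almost everywhere, such as a piecewise smooth density.

## 6 Examples Above the Threshold

### 6.1 Networks of Tubes

For $J\in\mathbb N$ and $r>0$, let $\mathcal G(r,J)$ be the union of the lines $r\mathbb Z^m+\mathbb Re$ over $e\in\mathbb Z^m$ with $0<|e|\le J$. Fix $\chi\in C_c^\infty(\mathbb R^m;[0,1])$ equal to $1$ on $[-1,2]^m$.

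**Lemma 6.1.** *Let $1/r\in\mathbb N$ and $0<\tau<r/2$. There is $u\in C_c^\infty(\mathbb R^m)$ such that $u\ge1$ at all points of $[-1,2]^m$ within $\tau$ of $\mathcal G(r,J)$, and*
$$\|u\|_{H^s}^2\le C_J\,r^{1-m}\times\begin{cases}\tau^{m-1-2s},&0\le s<\frac{m-1}2,\\1/\log(r/\tau),&s=\frac{m-1}2.\end{cases}$$

*Proof.* Put $\varepsilon=\tau/r$, and fix a nonnegative $\zeta\in C_c^\infty(\mathbb R^{m-1})$ equal to $1$ on the unit ball. If $2s<m-1$, let $\zeta_\varepsilon=\zeta(\cdot/\varepsilon)$, so that $\|\zeta_\varepsilon\|_{H^s}^2\le C\varepsilon^{m-1-2s}$.

If $2s=m-1$, let $\zeta_\varepsilon=l^{-1}\sum_{j=0}^{l-1}\zeta(2^j\cdot)$ with $l=\lfloor\log_2(1/\varepsilon)\rfloor$. For $i\le j$, bounding the Fourier transform of $\zeta(2^j\cdot)$ by its supremum gives
$$|\langle\zeta(2^i\cdot),\zeta(2^j\cdot)\rangle_{H^s}|\le C2^{-(j-i)(m-1)}.$$
Hence $\|\zeta_\varepsilon\|_{H^s}^2\le C/l$. In both cases $\zeta_\varepsilon=1$ on the ball of radius $\varepsilon$, and its support is bounded uniformly in $\varepsilon$.

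Let $P_e$ be the orthogonal projection onto $e^\perp\cong\mathbb R^{m-1}$. Since $P_e\mathbb Z^m$ is a lattice, the sum
$$\varphi(x)=\sum_{0<|e|\le J}\ \sum_{\xi\in P_e\mathbb Z^m}\zeta_\varepsilon(P_ex-\xi)$$
is $\mathbb Z^m$-periodic and has at most $C_J$ nonzero terms near a period cell. Thus $\|\varphi\|_{H^s(\mathbb T^m)}\le C_J\|\zeta_\varepsilon\|_{H^s}$. By Fourier series, replacing $\varphi$ by $\varphi(\cdot/r)$ multiplies this norm by at most $r^{-s}$. Take $u=\chi\,\varphi(\cdot/r)$. ∎

To superpose networks we use the smooth truncation theorem (Adams and Hedberg, 1996, Theorem 3.3.3). Let $0<s<m$, let $\mathsf G_s$ be the positive Bessel kernel, and let $\Psi:[0,\infty)\to[0,1]$ be smooth with $\Psi(0)=0$ and $\Psi=1$ on $[1,\infty)$. Then $\|\Psi(\mathsf G_s*g)\|_{H^s}\le C\|g\|_2$ for all nonnegative $g\in L^2(\mathbb R^m)$.

Given functions $u_j=\mathsf G_s*g_j$, apply this with $g=(\sum_jg_j^2)^{1/2}$. We obtain $\Phi_0$ with
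$$0\le\Phi_0\le1,\qquad\Phi_0=1\text{ a.e. on }\bigcup_j\{u_j\ge1\},\qquad\|\Phi_0\|_{H^s}^2\le C\sum_j\|u_j\|_{H^s}^2.\tag{8}$$
For $s=0$, the indicator of the union has these properties.

*Proof of Theorem 3.3.* **The density.** Choose $n_j\uparrow\infty$ with $\sum_j(h_{n_j}^*/t_{n_j})^{m-1}<\infty$, and let $I=\{n_j\}$. For the last assertion of the theorem, take $n_j=2^j$ and $I=\mathbb N$. For a sequence $J_j\to\infty$, set
$$r_j=1/\lceil J_j/t_{n_j}\rceil,\qquad\tau_j=J_jn_j^{-1/m}.$$
If $J_j$ grows slowly enough, then $r_j/\tau_j\to\infty$, and in the critical case $\log(r_j/\tau_j)\ge c\log n_j$. Lemma 6.1 gives functions $u_j$ with
$$\|u_j\|_{H^s}^2\le C'_{J_j}(h_{n_j}^*/t_{n_j})^{m-1}.$$
Slowing $J_j$ further makes these bounds summable. After discarding finitely many $j$, the function $\Phi_0$ in (8) has arbitrarily small $H^s$ norm.

Cover $\mathcal M$ by the preimages of $(0,1)^m$ under finitely many charts onto $\mathbb R^m$. Let $\Phi_i$ be the pullback of $\chi\Phi_0$ by the $i$-th chart, and put $\Phi=1-\prod_i(1-\Phi_i)$. The product inequality
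$$\|fg\|_{H^s}\le C(\|f\|_\infty\|g\|_{H^s}+\|g\|_\infty\|f\|_{H^s})$$
gives $\|\Phi\|_{H^s}\le C\|\Phi_0\|_{H^s}$. Define
$$\rho=\sigma\Phi+(1-\theta)\rho_0(1-\Phi),\qquad\theta=\frac{\int(\sigma-\rho_0)\Phi}{\int\rho_0(1-\Phi)}.$$
Then $\int\rho=1$ and $0\le\theta\le C\|\Phi\|_2$. The required bounds on $\rho$ hold once $\|\Phi_0\|_{H^s}$ is small.

**The limit.** For $n\in I$, let $j$ be the largest index with $n_j\le n$. Then $r_j=o(h)$, $N\tau_j\to\infty$ and $J_j\to\infty$.

Fix $x$ and $z\ne0$, and choose a chart that places $x$ in $(0,1)^m$. The directions of $\mathcal G(r_j,J_j)$ become dense, and a line in each of these directions passes within $O(r_j)$ of $x$. Hence $x$ is joined to $\exp_x(hz)$ by a curve of length $(|z|+o(1))h$, all but $o(h)$ of which lies on one such line.

For fixed $K$ and large $n$, we have $\rho=\sigma$ almost everywhere within $K/N$ of this segment. Lemma 4.3 therefore applies with $\lambda=\sigma(x)$. So does Lemma 4.4, because $\rho\le\sigma$ and $\sigma$ is continuous. Corollary 5.2 completes the proof. ∎

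### 6.2 Strings of Beads

We now replace each tube by a string of dense beads, each surrounded by a sparse shell. A continuous curve must pay to cross the shells, whereas a sample path hops over them.

*Proof of Theorem 3.4.* Fix closed coordinate cubes $Q_1,\dots,Q_k$ in charts with disjoint domains. Fix smooth functions $f_1,\dots,f_k$ with disjoint supports such that $f_i=1$ near $Q_i$. We will choose a small $\eta>0$ and then a large $\Theta$. In this proof, $c$ and $C$ depend on neither.

**The density.** Let $c_0\in(0,1)$ be a constant, fixed below and independent of $\eta$ and $\Theta$. Take a smooth profile $P:[0,\infty)\to[c_0,\Theta]$ with
$$P=\Theta\text{ on }[0,1],\quad P=c_0\text{ on }[2,3],\quad P\le1\text{ on }[3,4],\quad P=1\text{ on }[4,\infty).$$
A *bead* of size $t$ and center $y$ is the closed coordinate ball of radius $4t$, on which we set $\tilde\rho(x)=P(|x-y|/t)$. Its *core* is the concentric ball of radius $t$. Off the beads we set $\tilde\rho=1$, and finally $\rho=\tilde\rho/\int\tilde\rho$.

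Generation $j$ is built for a sample size $n=n_j$, chosen after all earlier generations. Let $t=(n\Theta)^{-1/m}$ and choose $r\in10t\mathbb N$ with $r\asymp h/j$. Center beads at the points of $10t\mathbb Z^m$ that lie on the axis-parallel lines through $r\mathbb Z^m$. Keep those that lie in one of the cubes and miss all earlier beads.

These beads are disjoint, and there are at most $Cr^{1-m}/t$ of them. By direct computation for integer orders and then interpolation, their contribution to $\tilde\rho-1$ has squared $H^s$ norm at most
$$C_\Theta\,r^{1-m}t^{m-1-2s}\le C'_\Theta\,j^{m-1}(h_n^*/h_n)^{m-1}.$$
Their total volume is at most $C(t/r)^{m-1}$.

We can thus choose the $n_j$ to make $\|\tilde\rho-1\|_{H^s}$ and the total bead volume as small as we like, given $\Theta$. This ensures $\frac12\le\int\tilde\rho\le2$, $\|\rho-1\|_{H^s}\le\delta$ and, by stability, $\lambda_2(\Delta_\rho)\ge\lambda_2(\mathcal M)-\delta$.

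Let $Q_i'$ be the set of points of $Q_i$ farther than $\sqrt{h_{n_j}}$ from $\partial Q_i$ and from all earlier beads. We also take $n_j$ so large that $Q_i'$ has at least half the volume of $Q_i$.

**The oracle and Euclidean graphs.** Theorem 3.2(b) covers $\Delta_n^E$. For $\Delta_n^O$, we first show that
$$\mathcal L_{\tilde\rho}(x,y)\ge d(x,y)\quad\text{if $x$ and $y$ lie outside all beads}.\tag{9}$$
Let $u=d(x,\cdot)$. On each bead, with center $y_0$ and size $t$, replace $u$ by $u-\zeta\,(u-u(y_0))$. Here $\zeta$ is a cutoff equal to $1$ within radius $2t$ and to $0$ beyond radius $3t$, with $|\nabla\zeta|\le C/t$. The resulting function $\tilde u$ is $C_1$-Lipschitz, with $C_1$ depending only on the charts. Fix $c_0$ so that $c_0^{-a}\ge C_1$.

Let $\Gamma$ be a unit-speed curve. Two Lipschitz functions of one variable have equal derivatives almost everywhere on the set where they agree. Hence $|(\tilde u\circ\Gamma)'|$ vanishes almost everywhere within radius $2t$ of a bead center, is at most $C_1$ between radii $2t$ and $3t$, and is at most $1$ elsewhere. In each case it is at most $\tilde\rho^{-a}$, and integration gives (9).

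It follows that $h^{-1}\mathcal L_\rho(x,\exp_x(hz))\to\rho(x)^{-a}|z|$ in measure on bounded sets of $(x,z)$. The upper bound uses the radial geodesic and the $L^1$ continuity of translations. The lower bound holds in the interior of a bead by continuity of $\rho$ there, and at density points of the complement of the beads by (9). Since $\mathcal L_\rho$ is comparable to $d$, Proposition 5.1 gives $\Delta_n^O\to\Delta_\rho$.

**The sample graph.** Let $n=n_j\to\infty$ and $\Lambda=\eta\Theta^a$. We claim that, uniformly over $x\in Q_i'$ and $d(x,y)\le\Lambda h$,
$$\mathbb E[\ell_n(x_1,x_2)\mid x_1=x,\ x_2=y]\le(C\eta+o(1))h.\tag{10}$$
Go from $x$ to the nearest point of $r\mathbb Z^m$ in steps of length at most $1/N$. Continue through at most $C(\Lambda h+r)/t$ consecutive bead centers, and then go to $y$ in the same way. No bead within distance $h$ of this route was discarded.

Let $u$ be a bead center on the route. For $Ct\le\tau\le h$, the ball $B(u,\tau)$ contains at least $c\tau/t$ cores, each of mass at least $c/n$. For $h<\tau\le\operatorname{diam}\mathcal M$ and large $n$, we have $n\nu(B(u,\tau))\ge cn\tau^m\ge\tau/t$. Thus $\mathbb P(d(u,\mathcal X_n)>\tau)\le Ce^{-c\tau/t}$ and $\mathbb E\,d(u,\mathcal X_n)^p\le Ct^p$.

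At the other junctions, $\mathbb E\,d(u,\mathcal X_n)^p\le CN^{-p}$. Both estimates hold with $n-2$ points. By (2), the left side of (10) is at most
$$Cn^at^{p-1}\Lambda h+O(r+1/N)=C\Theta^{-a}\Lambda h+o(h),$$
as claimed.

W.h.p. there are at least $cn^2(\Lambda h)^m$ ordered pairs of sample points at distance at most $\Lambda h$ whose first point lies in $Q_i'$. The expected number of such pairs is at most $Cn^2(\Lambda h)^m$, because $\|\rho\|_2\le C$. By (10), each fails to be an edge with conditional probability at most $C\eta$. Markov's inequality gives, with probability at least $1-C\eta$,
$$\langle f_i,f_i\rangle_n\ge c\Lambda^m=c\eta^m\Theta^{p-1}\qquad\text{for all }i\le k.$$

Next, $\limsup\mathbb E\,\mathcal E_n(f_i)\le C$. Indeed, pairs with $d_{12}>Rh$ contribute $o(1)$ by (7). The other contributing pairs lie away from the cubes, where $\rho\le2$. There Lemma 4.4 with $\lambda=2$ and dominated convergence restrict the contribution to $d_{12}\le2^ah$, up to $o(1)$.

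So $\mathcal E_n(f_i)\le1/\eta$ for all $i$ with probability at least $1-C\eta$. The $f_i$ are orthogonal, and the min-max formula gives
$$\mathbb P\big(\lambda_k(\Delta_n^F)\le C\eta^{-m-1}\Theta^{1-p}\big)\ge1-C\eta$$
for all large $j$. Choose $\eta$ and then $\Theta$ to conclude. ∎

## 7 Conclusions and Future Work

Fermat and degree-normalized Euclidean Laplacians share their limit over a Sobolev class exactly within the window of Theorem 3.2. The lower end is set by the largest gaps in the sample. The upper end is set by the capacity of a network of curves, and it disappears above the critical regularity $(m-1)/2$. Neither end depends on the fluctuation exponents of first-passage percolation.

We have treated the indicator kernel and the random walk normalization, and we have not obtained rates inside the window. Such rates would require knowing how narrow and how faint a tube can be while still attracting sample geodesics.

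## References

D. R. Adams and L. I. Hedberg. *Function Spaces and Potential Theory*. Springer, 1996.

B. Allen and E. Bryden. Sobolev inequalities and convergence for Riemannian metrics and distance functions. arXiv:2112.05105, 2021.

B. Allen and C. Sormani. Relating notions of convergence in geometric analysis. *Nonlinear Anal.* 200, 2020.

S. Armstrong and A. Bou-Rabee. Fluctuation bounds for rotationally invariant first-passage percolation. arXiv:2610.42124, 2026.

R. Basu, V. Sidoravicius and A. Sly. Rotationally invariant first passage percolation: Breaking the $n/\log n$ variance barrier. arXiv:2604.01214, 2026.

D. Burago, S. Ivanov and Y. Kurylev. A graph discretization of the Laplace–Beltrami operator. *J. Spectr. Theory* 4, 2014.

J. Calder and N. García Trillos. Improved spectral convergence rates for graph Laplacians on $\varepsilon$-graphs and $k$-NN graphs. *Appl. Comput. Harmon. Anal.* 60, 2022.

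D. Cioranescu and F. Murat. A strange term coming from nowhere. In *Topics in the Mathematical Modelling of Composite Materials*. Birkhäuser, 1997.

A. A. Contreras Hip and E. Gwynne. Approximation of length metrics by conformally flat Riemannian metrics. arXiv:2410.23304, 2024.

V. Divol. Spectral stability of empirical metric-measure Laplacians. arXiv:2608.23150, 2026.

X. Fernández, E. Borghini, G. Mindlin and P. Groisman. Intrinsic persistent homology via density-based metric learning. *J. Mach. Learn. Res.* 24, 2023.

S. Gallo, M. Jonckheere and A. H. Wences. Fermat costs and path-dependent first-passage percolation. arXiv:2611.28268, 2026.

N. García Trillos, M. Gerlach, M. Hein and D. Slepčev. Error estimates for spectral convergence of the graph Laplacian on random geometric graphs toward the Laplace–Beltrami operator. *Found. Comput. Math.* 20, 2020.

N. García Trillos, A. Little, D. McKenzie and J. M. Murphy. Fermat distances: Metric approximation, spectral convergence, and clustering algorithms. arXiv:2307.05750, 2023.

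N. García Trillos and D. Slepčev. A variational approach to the consistency of spectral clustering. *Appl. Comput. Harmon. Anal.* 45, 2018.

G. Grimmett and H. Kesten. First-passage percolation, network flows and electrical resistances. *Z. Wahrsch. Verw. Gebiete* 66, 1984.

P. Groisman, M. Jonckheere and F. Sapienza. Nonhomogeneous Euclidean first-passage percolation and distance learning. *Bernoulli* 28, 2022.

F. Hoffmann, B. Hosseini, A. A. Oberai and A. M. Stuart. Spectral analysis of weighted Laplacians arising in data clustering. *Appl. Comput. Harmon. Anal.* 56, 2022.

C. D. Howard and C. M. Newman. Geodesics and spanning trees for Euclidean first-passage percolation. *Ann. Probab.* 29, 2001.

S. J. Hwang, S. B. Damelin and A. O. Hero. Shortest path through random points. *Ann. Appl. Probab.* 26, 2016.

P. Koskela, N. Shanmugalingam and Y. Zhou. Intrinsic geometry and analysis of diffusion processes and $L^\infty$-variational problems. arXiv:1305.6130, 2013.

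M. Penrose. *Random Geometric Graphs*. Oxford University Press, 2003.

K.-T. Sturm. Is a diffusion process determined by its intrinsic metric? *Chaos Solitons Fractals* 8, 1997.

## Appendix A. Metric Approximation

By *cells of scale $\varepsilon$* we mean a partition of $\mathcal M$ into sets of diameter at most $\varepsilon$ and volume comparable to $\varepsilon^m$. The Voronoi cells of a maximal $\varepsilon/2$-separated set form such a partition.

### A.1 Proof of Lemma 4.2

**(a)** We average over a family of curves, as in the proof of Morrey's inequality. Let $F(z)=d(z,\mathcal X_n)+1/N$, which is $1$-Lipschitz.

On a curve $\Gamma$ from $x$ to $y$, start at $u_0=x$ and place $u_{i+1}$ at arc length $F(u_i)/2$ beyond $u_i$, stopping at $y$. On each complete arc, $\int F^{p-1}\ge2^{-p}F(u_i)^p$. Thus (2) gives
$$\ell_n(x,y)\le C\int_\Gamma(NF)^{p-1}+CN^{-1}\max(NF)^p.\tag{11}$$
By a union bound over cells, w.h.p. $\max NF\le b_n:=C(\log n)^{1/m}$.

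For dyadic $b\in[1,b_n]$, the set $E_b=\{d(\cdot,\mathcal X_n)>b/N\}$ lies in the union of the empty cells of scale $b/N$. A ball of radius $4t$ meets $J\le C(Nt/b)^m$ cells. The probability that at least $j$ of them are empty is at most $(eJ/j)^je^{-cjb^m}$. This is at most $n^{-2}$ when
$$j\ge eJe^{-cb^m/2}+\frac{4\log n}{cb^m}.$$
Take a union bound over $b$ and over a $t$-net of centers. W.h.p., for all $x$ and $b$,
$$\operatorname{vol}(E_b\cap B(x,3t))\le C\big(t^me^{-cb^m/2}+n^{-1}\log n\big).$$

Now let $d(x,y)\le t$, and let $\Gamma$ be the broken geodesic from $x$ to $y$ through a uniform point of $B(x,t)$. By polar coordinates at $x$ and $y$, the mean length of $\Gamma$ in a set $E$ is at most
$$C\int_{E\cap B(x,3t)}\big(d(x,z)^{1-m}+d(y,z)^{1-m}\big)dz\le C\operatorname{vol}(E\cap B(x,3t))^{1/m}.$$
Since $(NF)^{p-1}\le C(1+\sum_bb^{p-1}\mathbf 1_{E_b})$, averaging (11) gives
$$\ell_n(x,y)\le Ct+C\sum_bb^{p-1}\Big(te^{-cb^m/(2m)}+\frac{(\log n)^{1/m}}N\Big)+\frac{Cb_n^p}N\le C\Big(t+\frac{(\log n)^{p/m}}N\Big).$$

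**(b)** For a sequence of distinct sample points $y_1,\dots,y_k$, put $y_0=x$ and $\xi_i=N\|y_i-y_{i-1}\|$. Let $Z$ be the sum of $\prod_i\exp(\xi_i-C_*\xi_i^p)$ over all such sequences, including the empty one.

Since $\xi\le1+\xi^p$, we have $\mathbb EZ\le\sum_{k\ge0}\theta^k$, where
$$\theta=e\beta n\sup_u\int_{\mathcal M}e^{-(C_*-1)N^p\|u-y\|^p}dy\le C(C_*-1)^{-m/p}.$$
For large $C_*$ we have $\theta\le\frac12$, so $\mathbb EZ\le2$.

An optimal path from $x$ to any $y$ satisfies $\sum\xi_i\ge N\|x-y\|$ and $\sum\xi_i^p=N\ell_n(x,y)$. Its last hop contributes a factor at most $e$. The supremum in (b) is therefore at most $eZ$. ∎

### A.2 Proof of Lemma 4.3

Fix $K'>K\ge1$. Place $u_1,\dots,u_{k-1}$ along $\Gamma_n$ at spacing $K/N$, and set $u_0=x$ and $u_k=y_n$. Then $k\le(\Lambda+o(1))Nh/K$. Averaging over the position of $u_1$, we can arrange that the numbers $\varepsilon_i=\operatorname{av}_{K'/N}(\rho-\lambda)(u_i)$, $0<i<k$, have sum $o(Nh)$.

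Use normal coordinates at $u_i$, dilated by $N$. The sample in the ball $B_{K'}$ is within total variation distance $C_{K'}\varepsilon_i+o(1)$ of $\Pi_\lambda\cap B_{K'}$. Dilated ambient distances agree with coordinate distances up to a factor $1+o(1)$. Also $N\ell_n(u_i,u_{i+1})\le K^p$ always, including for $i=0$. Hence, uniformly for $0<i<k$,
$$N\,\mathbb E\ell_n(u_i,u_{i+1})\le\sup_{|z|\le K}\mathbb ET(0,z;\Pi_\lambda\cap B_{K'})+C'_{K'}\varepsilon_i+o(1).$$
By (1) and Dini's theorem, the supremum decreases as $K'\to\infty$ to $M_K=\sup_{|z|\le K}\mathbb ET(0,z;\Pi_\lambda)$.

Take $L^p(\mathbb P)$ norms in (2), and use $\mathbb E\operatorname{dist}(u_i,\mathcal X_n)^p\le CN^{-p}$. Letting $n\to\infty$ and then $K'\to\infty$ gives
$$\limsup\big(\mathbb E\ell_n(x,y_n)/h\big)^{1/p}\le(\Lambda M_K/K)^{1/p}+C(\Lambda/K)^{1/p}.$$
By (3), $M_K/K\to\mu_\lambda$ as $K\to\infty$. ∎

### A.3 Proof of Lemma 4.4

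We use a block argument in the style of Grimmett and Kesten (1984). Blocks with excess density may be numerous, so we count the spherical shells that contain them.

**Reduction to Euclidean space.** W.h.p. the sample is contained in a Poisson process of intensity $(n+n^{2/3})\rho$. Put $L=\Lambda Nh$. In normal coordinates at $x$ dilated by $N$, this gives a Poisson process $Y$ on the ball of radius $2L$, with intensity
$$g_n=(1+o(1))\rho(\exp_x(\cdot/N))\le2\beta.$$
A path of normalized cost $O(h)$ has hops of length $O((Nh)^{1/p}/N)=o(h)$. Until it first leaves $B(x,\Lambda h)$ it therefore stays in this chart, where dilated ambient distances are distorted by a factor $1+o(1)$. It suffices to bound from below the cost of all polygonal paths through $Y$ from $0$ to $\{|u|\ge L\}$.

**Blocks.** Fix $\eta\in(0,\frac12)$. We will choose $\varepsilon$ small and then $K$ large. Tile $\mathbb R^m$ by half-open cubes $Q$ of diameter $K/2$, and let $Q^+$ be the concentric ball of radius $2K$. Set
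$$\tau(Q)=\inf\{T(u,v;Y\cap Q^+):u\in Q,\ |v-u|=K\}.$$
Call $Q$ *exceptional* if $\int_{Q^+}(g_n-\lambda)_+>\varepsilon$. Call it *bad* if $\tau(Q)<\mu_{2\beta}K/2$, or if it is not exceptional and $\tau(Q)<(1-\eta)\mu_\lambda K$.

The process $Y\cap Q^+$ is dominated by $\Pi_{2\beta}$. If $Q$ is not exceptional, it can also be coupled to lie in $\Pi_\lambda$, except with probability $\varepsilon$. By (4), for large $K$ each cube is bad with probability at most $2\varepsilon$.

There are at most $C_m^l$ sequences of $l$ distinct cubes that start at the cube of $0$ and have consecutive cubes within distance $K$. Among any $\eta l$ cubes, at least $\eta l/C_m$ have disjoint sets $Q^+$. So the probability that some such sequence has at least $\eta l$ bad cubes is at most
$$(2C_m)^l(2\varepsilon)^{\eta l/C_m}\le2^{-l},$$
provided $\varepsilon=\varepsilon(\eta,m)$ is small. Put $k=\lfloor L/K\rfloor\to\infty$. W.h.p. every such sequence of length $l\ge k$ has fewer than $\eta l$ bad cubes.

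**Shells.** Consider the shells $\{jK\le|u|<(j+1)K\}$ for $0\le j<k$. If one meets an exceptional cube $Q$, then every sphere in that shell has a point $u$ with $Q^+\subset B(u,4K)$. At the corresponding point of $\mathcal M$, we have $\operatorname{av}_{5K/N}(\rho-\lambda)_+\ge c\varepsilon K^{-m}$ for large $n$. The hypothesis on $S$ thus implies that only $o(k)$ shells meet exceptional cubes.

**The cost of a path.** Given a polygonal path, put $u_0=0$. While $|u_i|\le L-K$, let $u_{i+1}$ be the last point of the path in the closed ball of radius $K$ about $u_i$. This produces $u_0,\dots,u_l$ with $l\ge k$.

Consecutive points are exactly $K$ apart and all pairs are at least $K$ apart, so their cubes $Q_i$ are distinct. The points $u_0,\dots,u_{l-1}$ visit at least $k-1$ of the shells. Hence at least $k-o(k)$ of the cubes $Q_0,\dots,Q_{l-1}$ are not exceptional.

The portion of the path from $u_i$ until it first reaches distance $K$ from $u_i$ costs at least $\tau(Q_i)$. These portions do not overlap, and subdividing a hop only lowers its cost. The total cost is therefore at least
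$$\max\Big\{\tfrac14\mu_{2\beta}Kl,\ \ (k-o(k)-\eta l)(1-\eta)\mu_\lambda K\Big\}.$$
Let $C_0=4\mu_\lambda/\mu_{2\beta}$. If $l\ge C_0k$, the first term is at least $\mu_\lambda kK$. Otherwise the second is at least $(1-C_0\eta-o(1))(1-\eta)\mu_\lambda kK$. Since $kK/L\to1$ and $\eta$ is arbitrary, the lemma follows. ∎

## Appendix B. Kernels and Degrees: Proof of Proposition 5.1

**Transport.** We use a cell construction as in Calder and García Trillos (2022). Choose $\varepsilon=o(h)$ with $n\varepsilon^m/\log n\to\infty$. W.h.p. every cell $E$ of scale $\varepsilon$ contains $(1+o(1))n\nu(E)$ sample points, uniformly in $E$.

Split each cell into parts $U_i$ of equal $\nu$-measure, one for each sample point $x_i$ in it, and let $\pi=x_i$ on $U_i$. Then $d(x,\pi(x))\le\varepsilon$ and $\nu(U_i)=(1+o(1))/n$. Write $W_n=w_{ij}$ on $U_i\times U_j$ and $D_n=\deg_i$ on $U_i$.

It suffices to prove almost sure convergence along a further subsequence of any given subsequence. We may thus assume that the statements made w.h.p. hold for all large $n$, and by (W2) that
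$$\frac1{n^2h^m}\sum_{i,j}e^{d_{ij}/h}\,|w_{ij}-\kappa(x_i)\mathbf 1\{d_{ij}\le hv(x_i)\}|\to0.$$
Approximation by continuous functions and the strong law of large numbers give $\kappa\circ\pi\to\kappa$ and $v\circ\pi\to v$ in $L^1$. Since $\varepsilon=o(h)$, it follows that
$$h^{-m}\iint e^{d(x,y)/h}\,|W_n(x,y)-\kappa(x)\mathbf 1\{d(x,y)\le hv(x)\}|\,dx\,dy\to0.\tag{12}$$
For each fixed $R$, the $L^1$ continuity of translations gives
$$h^{-m}\iint_{d(x,y)\le Rh}|\rho(x)-\rho(y)|\,dx\,dy\to0.\tag{13}$$
The rest of the argument is deterministic.

**Degrees and smooth test functions.** By (12) and (13), $D_n\to\kappa\rho v^m$ in $L^1$. Hölder's inequality and the bound on the weights give
$$D_n(x)^r\le C_rh^{-m}\int e^{d(x,y)/h}W_n(x,y)\,dy$$
for every finite $r\ge1$. So $D_n$ is bounded, and hence converges, in every such $L^r$. By (W1),
$$c\le D_n\le C\big(1+(Nh)^{-1}\log n\big)^m=o(h^{-2}).$$
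Taylor's formula, (12) and (13) also give $\mathcal E_n(f)\to\int A|\nabla f|^2$ and $\langle f,f\rangle_n\to\int Bf^2$ for smooth $f$. By the min-max formula, $\limsup\lambda_k(\Delta_n)\le\lambda_k$, where $\lambda_k$ is the limiting eigenvalue.

**Compactness.** Suppose $\langle u_n,u_n\rangle_n+\mathcal E_n(u_n)\le C$, and let $\bar u_n=u_n\circ\pi$. By (W1),
$$\|\bar u_n\|_2\le C,\qquad\iint_{d(x,y)\le ch/2}|\bar u_n(x)-\bar u_n(y)|^2\le Ch^{m+2}.$$
Let $V_n(x)=\int\phi(x,y)\bar u_n(y)\,dy$, where $\phi$ is a smooth kernel supported in $d(x,y)\le ch/2$. We take $\int\phi(x,y)\,dy=1$ and $|\phi|+h|\nabla_x\phi|\le Ch^{-m}$. Since $\int\nabla_x\phi\,dy=0$, the Cauchy–Schwarz inequality gives
$$\|\bar u_n-V_n\|_2\le Ch,\qquad\|\nabla V_n\|_2\le C.\tag{14}$$
Along a subsequence, $V_n\to f$ weakly in $H^1$ and strongly in $L^r$ for some $r>2$. The degree bounds then give $\int|\bar u_n-f|^2D_n^\gamma\to0$. Thus the discrete inner products of such sequences converge to those of their limits in $L^2(B\,dx)$.

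**Lower semicontinuity.** Fix $R>\sup v$. On $\{(x,z)\in T\mathcal M:|z|<R\}$, set
$$Z_n(x,z)=\frac{\bar u_n(\exp_x(hz))-\bar u_n(x)}h.$$
The geodesic flow preserves $dx\,dz$ and $|z|$, so (14) shows that $Z_n$ is bounded in $L^2$. Moving the difference quotient onto a smooth test function identifies its weak limit as $\langle\nabla f(x),z\rangle$.

By (12) and (13), the bounded functions $W_n(x,\exp_x(hz))\rho(x)\rho(\exp_x(hz))$ converge in measure to $\kappa\rho^2\mathbf 1\{|z|\le v\}$. Multiply $Z_n$ by their square roots and use weak lower semicontinuity of the $L^2$ norm. This gives
$$\liminf\mathcal E_n(u_n)\ge\frac{m+2}{\omega_m}\iint_{|z|\le v(x)}\kappa\rho^2\langle\nabla f,z\rangle^2\,dz\,dx=\int A|\nabla f|^2.$$

**Eigenvalues and eigenvectors.** Apply the last two steps to any orthonormal choice of the first $k$ eigenvectors and to their linear combinations. Subsequential limits $f_1,\dots,f_k$ are orthonormal in $L^2(B\,dx)$. On their span the Rayleigh quotient is at most the lower limit of $\lambda_k(\Delta_n)$ along that subsequence. Together with the upper bound, this proves $\lambda_k(\Delta_n)\to\lambda_k$.

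Moreover $\int A|\nabla f_j|^2\le\lambda_j$ for each $j\le k$. By induction on $j$ and orthogonality, $f_j$ is an eigenfunction for $\lambda_j$. It is continuous, so the $L^2$ convergence of the extended eigenvectors gives the convergence in $L^2(\nu_n)$ required by Definition 3.1. ∎
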